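# Learning controllability scores of linear time-varying network systems from fewer trajectories than nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The controllability score is a network centrality defined through controllability Gramians. The existing data-driven method for linear time-varying systems needs at least $n$ free trajectories for $n$ nodes, and such data already determine the system. We show that the score is easier to learn than the system. Suppose that the norm of the system matrix times the horizon is at most a constant $L\geq 6$, and that the matrix has a bounded number of uniformly analytic pieces, as in a temporal network. For small fixed $\varepsilon$ and large $n$, the worst-case number of trajectories needed to attain efficiency loss $\varepsilon$ is $n^{1-\widetilde\Theta(\sqrt\varepsilon)}$ for the volumetric score and $n^{1-\widetilde\Theta(\varepsilon)}$ for the average energy score. The upper bounds use random initial states and noisy samples, and require no sparsity. The lower bounds hold even for adaptive, noise-free experiments on time-invariant systems. In contrast, estimating the Gramians takes $\Omega(n)$ trajectories. Under the norm bound alone and for fixed $\varepsilon$, we also show that $O(\log n)$ noisy trajectories suffice for nonnegative edge weights, and that $O(1)$ adaptive, noise-free trajectories suffice for undirected networks.

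## I. Introduction

### A. Background

Control-theoretic centralities rank the nodes of a network by their usefulness for steering it. The controllability score [1] divides a unit input budget among the $n$ nodes so as to optimize a Gramian criterion. Maximizing the reachable volume gives the volumetric controllability score (VCS), and minimizing the average control energy gives the average energy controllability score (AECS). For known linear time-invariant (LTI) systems, there are results on uniqueness [2], the relation to optimal experimental design [3], infinite horizons [4], and robustness [5].

Umezu and Sato [6] extended both scores to linear time-varying (LTV) systems
$$\dot x(t)=A(t)x(t).\tag{1}$$
Because $A(t)$ is hard to identify, they also gave a method that computes the scores from $N$ trajectories of (1). It requires the initial states to span $\mathbb R^n$, and in their experiments the computed Gramians become inaccurate as soon as $N<n$.

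However, if the matrix $X(t)$ of observed trajectories has rank $n$, then $A(t)=\dot X(t)X(t)^\dagger$. The method thus skips the identification step but uses enough experiments to perform it. This leaves open the question behind the data-driven approach: can the important nodes be found from data that are too few to identify the network, and how few can they be?

Data-driven methods are also known for Gramians [7] and optimal inputs [8] of LTI networks, and [9] studies when control needs less data than identification. To our knowledge, no earlier result computes controllability scores of general LTV systems from $o(n)$ trajectories or gives a lower bound for this task.

The closest techniques come from statistics and matrix sketching. Spectral moments, and hence the spectrum of a bounded covariance matrix, can be estimated from sublinearly many samples [10], [11]. So can the optimal value of a regression problem whose optimizer cannot be learned [12]. Our upper bound borrows their idea of estimating matrix polynomials without bias. Free trajectories supply products with the transition matrix but not with its transpose, a restriction studied in [13]. Our lower bound uses moment matching [14], which has recently been applied to other matrix observation models [15], [16].

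### B. Challenge

- Existing algorithms start by computing the nodewise Gramians. Proposition 1 below shows that this takes $\Omega(n)$ trajectories.
- The estimators in [10], [11] return rotation-invariant quantities. A score is an $n$-dimensional optimizer whose entries belong to particular nodes.
- Scores can vanish at some nodes, as in the examples of [6], and can be far above $1/n$ at others. The optimal Gramian can therefore be ill-conditioned, and this determines how many trajectories are needed.

### C. Contribution

Throughout, the full state is measured, and the norm of $A(t)$ times the horizon is at most a constant $L$. Accuracy is measured by the efficiency loss $\varepsilon$ defined in Section II-C.

- We show that both scores can be learned from $n^{1-c(\varepsilon)}$ noisy trajectories for large $n$, where $c(\varepsilon)>0$. The algorithm runs in polynomial time and needs no sparsity, stability, or knowledge of switching times.
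- For $L\geq6$ and boundedly many uniformly analytic pieces, we determine the best $c(\varepsilon)$ up to logarithmic factors as $\varepsilon\to0$. It is $\sqrt\varepsilon$ for the VCS and $\varepsilon$ for the AECS. Thus the AECS is strictly harder to learn for small $\varepsilon$.
- For fixed $\varepsilon$, we show that $O(\log n)$ noisy trajectories suffice if the edge weights are nonnegative. If the network is undirected at each time, a number of adaptive, noise-free trajectories independent of $n$ suffices.

These results concern growth in $n$. The constants are large and have not been optimized.

### D. Outline

Section II fixes the setting, and Section III states the main theorem. Section IV gives the algorithms, and Section V proves the lower bound. Section VI discusses limitations. Three proofs are deferred to the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $\ell^1$ norm and the matrix norm it induces. The standard simplex in $\mathbb R^n$ is $\Delta$, the all-ones vector is $\mathbf 1$, and $q(S)=\sum_{i\in S}q_i$.

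The letters $c$ and $C$ denote positive constants that depend only on the parameters $L$ and $m$ below and may change from line to line. We always assume $0<\varepsilon\leq1/2$, so that $\varepsilon^{-C}$ absorbs constant factors. The symbol $\widetilde\Theta$ hides constants and powers of $\log(1/\varepsilon)$.

### B. Dynamical systems

Rescaling time does not change the scores, so we take the horizon to be $[0,1]$. For $L\geq1$ and an integer $m\geq1$, we consider two classes.

- $\mathcal B_n(L)$ consists of all piecewise continuous $A\colon[0,1]\to\mathbb R^{n\times n}$ with $\|A(t)\|\leq L$.
- $\mathcal A_n(L,m)$ consists of those $A\in\mathcal B_n(L)$ for which $[0,1]$ splits into $m$ intervals with the following property. On the interior of each interval, $A$ agrees with a holomorphic function of norm at most $L$ on the open disc whose center is the midpoint and whose radius is the length of the interval.

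The second class is a uniform version of the model in [6]. It contains all LTI systems and all temporal networks with at most $m$ snapshots that satisfy the norm bound.

Let $\Phi(t,\tau)$ be the state transition matrix and put $\Psi(\tau)=\Phi(1,\tau)$. By Grönwall's inequality, the singular values of $\Phi(t,\tau)$ lie in $[e^{-L},e^L]$. Since $\dot\Psi=-\Psi A$, the function $\Psi$ is $Le^L$-Lipschitz. The Gramians are
$$W_i=\int_0^1\Psi e_ie_i^\top\Psi^\top d\tau,\qquad W(q)=\sum_{i=1}^nq_iW_i=\int_0^1\Psi\operatorname{diag}(q)\Psi^\top d\tau .$$
For $q\geq0$, they satisfy
$$e^{-2L}(\min_iq_i)I\preceq W(q)\preceq e^{2L}(\max_iq_i)I,\qquad \operatorname{tr}W_i\leq e^{2L}.\tag{2}$$

### C. Controllability scores and efficiency loss

The index $s=1$ refers to the VCS and $s=2$ to the AECS. Define the convex functions
$$f_1(q)=-\log\det W(q),\qquad f_2(q)=\operatorname{tr}W(q)^{-1},$$
with value $+\infty$ when $W(q)$ is singular. A *controllability score* is a minimizer $p^*$ of $f_s$ on $\Delta$. The negative gradient $g(q)=-\nabla f_s(q)$ has entries $g_i(q)=\operatorname{tr}(W(q)^{-s}W_i)$, so it is the diagonal of
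$$\Gamma(q)=\int_0^1\Psi^\top W(q)^{-s}\Psi\,d\tau.\tag{3}$$

Put $F_1=f_1/n$ and $F_2=\log f_2$. Both are nonincreasing in each coordinate and satisfy $F_s(\lambda q)=F_s(q)-\log\lambda$. The *efficiency loss* of $p\in\Delta$ is
$$\mathcal L_s(p)=F_s(p)-F_s(p^*).$$
Thus $p$ performs as well as $p^*$ once its budget is multiplied by $e^{\mathcal L_s(p)}$. The number $e^{-\mathcal L_s(p)}$ is the usual D- or A-efficiency of experimental design. We call $p$ *$\varepsilon$-optimal* if $\mathcal L_s(p)\leq\varepsilon$.

In proofs we use $q=np\in n\Delta$ and apply the same terms to $q$. For $q\in n\Delta$, (2) gives $f_2(q)\geq n^2/\operatorname{tr}W(q)\geq e^{-2L}n$. Hence, for such $q$ and $a\geq0$,
$$f_s(q')\leq f_s(q)+an\quad\Longrightarrow\quad F_s(q')\leq F_s(q)+e^{2L}a.\tag{4}$$

## III. Number of trajectories required for controllability scores

### A. Formulation and main theorem

A *procedure* knows $n$, $\varepsilon$, and the class of systems, but not $A$. It observes $N$ trajectories of (1) and outputs $\widehat p\in\Delta$. We consider two kinds of experiments.

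**Assumption 1 (random experiments).** The initial states $x^{(j)}(0)$ are known, independent standard Gaussian vectors. For a chosen $J$, the procedure observes
$$y^{(j)}_\ell=x^{(j)}(\ell/J)+w^{(j)}_\ell\qquad(\ell=1,\dots,J).$$
The noise vectors are centered Gaussian, independent of each other and of the initial states, and have unknown, possibly zero, covariances at most $I$.

**Assumption 2 (adaptive experiments).** The procedure chooses each initial state using all earlier observations and its own randomness. It observes each trajectory exactly on $[0,1]$.

Without noise, Assumption 1 is the sampling scheme used in the experiments of [6], up to the lengths of the initial states.

Let $N_s(n,\varepsilon)$ be the least $N$ for which some procedure under Assumption 2 returns an $\varepsilon$-optimal allocation with probability at least $3/4$, for every $A\in\mathcal A_n(L,m)$.

**Theorem 1.** Let $L\geq6$, $m\geq1$, and $s\in\{1,2\}$. For every sufficiently small $\varepsilon$ and all $n\geq n_0(\varepsilon,L,m)$,
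$$n^{1-C\varepsilon^{s/2}}\ \leq\ N_s(n,\varepsilon)\ \leq\ n^{1-c\,\varepsilon^{s/2}/\log^{5/2}(1/\varepsilon)}.$$
The upper bound is attained under Assumption 1, and the lower bound holds even if the system is known to be LTI.

*Proof.* Combine Theorems 2 and 5 below. Adaptive experiments can reproduce noise-free random ones, and the factor $\varepsilon^{-C}$ in Theorem 2 is absorbed for large $n$ by decreasing $c$. ∎

### B. Difference from the existing work

The method of [6] estimates $W_1,\dots,W_n$ and is assessed by their largest relative error. No method can make this error small with $o(n)$ trajectories.

**Proposition 1.** Let $n$ be even and $N\leq n/4$. For any estimates $\widehat W_i$ obtained under Assumption 2, there is an LTI system with $\|A\|=1$ for which, with probability at least $1/2$,
$$\max_i\frac{\|\widehat W_i-W_i\|_F}{\|W_i\|_F}\geq\frac38 .$$

*Proof.* See Appendix A. ∎

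### C. Accuracy of the score vector

The scores need not be unique [1], so a small loss alone does not imply closeness to a given $p^*$. Uniqueness holds if the matrix
$$R_{ij}=\int_0^1\Psi_{ij}(\tau)^2d\tau$$
is nonsingular [2], [6, Lemma 2]. The same matrix controls the error.

**Proposition 2.** Let $A\in\mathcal B_n(L)$. If $p$ is $\varepsilon$-optimal and $p^*$ is optimal, then $\|R(p-p^*)\|_1\leq C\varepsilon^{1/12}$.

*Proof.* See Appendix B. ∎

**Corollary 1.** Fix $s\in\{1,2\}$, $L\geq6$, and $\kappa\geq13$, and consider the systems in $\mathcal B_n(L)$ with $\|R^{-1}\|_1\leq\kappa$. Under either Assumption 1 or Assumption 2, the following are equivalent for a sequence $N(n)$.

1. There are $a_n\to0$ and procedures using $N(n)$ trajectories such that, for every such system, $\|\widehat p-p^*\|_1\leq a_n$ with probability at least $3/4$.
2. $\liminf_{n\to\infty}\log N(n)/\log n\geq1$.

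The proof is given at the end of Section V. For example, $n/\log n$ trajectories recover the score vector asymptotically, while $n^{0.99}$ do not.

## IV. Algorithm and data-driven computation

We run the projected gradient method of [1] on a restricted simplex, with the gradient estimated directly from data. Section IV-A determines the gradient accuracy that is needed. The other subsections attain it in three settings.

### A. Algorithm for controllability scores

We first bound how large a nearly optimal allocation needs to be at any node.

**Lemma 1.** For every $i$ and every integer $r\geq1$, we can write $W_i=W_i'+W_i''$ with both terms positive semidefinite, $\operatorname{rank}W_i'\leq r$, and $\operatorname{tr}W_i''\leq\omega(r)$. Here $\omega(r)=Cr^{-2}$ on $\mathcal B_n(L)$ and $\omega(r)=C4^{-r/m}$ on $\mathcal A_n(L,m)$.

*Proof.* Project each component of $\Psi e_i$ orthogonally onto one subspace of $L^2([0,1])$ of dimension at most $r$. Let $v$ be the projection and $w$ the residual. Then $W_i=\int vv^\top+\int ww^\top$. The first term has rank at most $r$, and the trace of the second is the squared error of best approximation.

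For step functions on $r$ equal intervals, the Lipschitz property bounds this squared error by $Cr^{-2}$.

On $\mathcal A_n(L,m)$, the solution of $\dot\Psi=-\Psi A$ extends to each disc, where $\|\Psi\|\leq e^{2L}$ by Grönwall's inequality along radii. By Cauchy's estimates, the Taylor polynomial of degree less than $j$ has error at most $2e^{2L}2^{-j}$ on the corresponding interval. Use piecewise polynomials with $j=\lfloor r/m\rfloor$. ∎

**Lemma 2.** Let $\eta=\varepsilon/4$. There is $Q\geq2$, independent of $n$ and $A$, such that
$$\mathcal K=\{q\in n\Delta\mid\eta\leq q_i\leq Q\ \text{for all }i\}$$
contains an $(\varepsilon/2)$-optimal point, and
$$Q/\eta\leq\begin{cases}C\varepsilon^{-s}\log(1/\varepsilon)&\text{on }\mathcal A_n(L,m),\\ C\varepsilon^{-3s/2}&\text{on }\mathcal B_n(L).\end{cases}\tag{5}$$

*Proof.* Let $q$ minimize $f_s$ on $\{q\in n\Delta\mid q_i\geq\eta\text{ for all }i\}$, and write $W=W(q)$. Comparison with $(1-\eta)np^*+\eta\mathbf 1$ shows that the loss of $q$ is at most $-\log(1-\eta)\leq\varepsilon/2$.

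If $q_i>\eta$, optimality gives
$$g_i(q)=\max_jg_j(q)\geq\frac1n\sum_jq_jg_j(q)=\frac1n\operatorname{tr}W^{1-s}\geq e^{-2L}.$$
Since $q_iW_i'\preceq W$ has rank at most $r$, we have $\operatorname{tr}(W^{-1}q_iW_i')\leq r$. Also, $\|W^{-1}\|\leq C/\eta$ by (2). Therefore,
$$e^{-2L}q_i\leq q_i\operatorname{tr}(W^{-s}W_i)\leq C\eta^{1-s}r+C\eta^{-s}\omega(r)q_i.$$
Choose $r$ so that the last coefficient is at most $e^{-2L}/2$. This is possible with $r\leq C\log(1/\eta)$ on $\mathcal A_n(L,m)$ and $r\leq C\eta^{-s/2}$ on $\mathcal B_n(L)$. Then $q_i\leq Q:=Cr\eta^{1-s}$. ∎

**Algorithm 1 (data-driven projected gradient method).** The parameters are a step size $\gamma$ and an iteration count $K$.

1. Set $q^{(0)}=\mathbf 1$.
2. For $k=0,\dots,K-1$, compute an estimate $\widehat g^{(k)}$ of $g(q^{(k)})$, and let $q^{(k+1)}$ be the Euclidean projection of $q^{(k)}+\gamma\widehat g^{(k)}$ onto $\mathcal K$.
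3. Return $\widehat p=(nK)^{-1}\sum_{k<K}q^{(k)}$.

**Lemma 3.** There are $\delta\in[\varepsilon^C,1]$, $K\leq\varepsilon^{-C}$, and $\gamma>0$, independent of $n$ and $A$, with the following property. If
$$\mathbb E\|\widehat g^{(k)}-g(q^{(k)})\|^2\leq\delta^2n\quad\text{for all }k,\tag{6}$$
then $\widehat p$ is $\varepsilon$-optimal with probability at least $7/8$.

*Proof.* On $\mathcal K$ we have $\|\Gamma(q)\|\leq\bar g:=e^{6L}\eta^{-2}$. Hence $\mathbb E\|\widehat g^{(k)}\|^2\leq4\bar g^2n$. The diameter of $\mathcal K$ is at most $Q\sqrt n$.

Let $q^\circ$ minimize $f_s$ on $\mathcal K$. Since projection is nonexpansive,
$$2\gamma\langle\widehat g^{(k)},q^\circ-q^{(k)}\rangle\leq\|q^{(k)}-q^\circ\|^2-\|q^{(k+1)}-q^\circ\|^2+\gamma^2\|\widehat g^{(k)}\|^2.$$
Summing and using convexity and (6), we obtain
$$\frac1n\mathbb E[f_s(n\widehat p)-f_s(q^\circ)]\leq\frac{Q^2}{2\gamma K}+2\gamma\bar g^2+\delta Q.$$
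Take $\delta=e^{-2L}\varepsilon/(32Q)$, $K=\lceil4\bar g^2/\delta^2\rceil$, and $\gamma=Q/(2\bar g\sqrt K)$. The right-hand side is then at most $e^{-2L}\varepsilon/16$.

By (4), the nonnegative variable $F_s(n\widehat p)-F_s(q^\circ)$ has mean at most $\varepsilon/16$. Markov's inequality and Lemma 2 finish the proof. ∎

From now on, let
$$\zeta=c_1\delta\eta^3/Q,\qquad J=\lceil1/\zeta\rceil,\qquad\Phi_\ell=\Phi(\ell/J,0).$$
The constant $c_1$ is chosen sufficiently small; in particular, each error of the form $CQ\eta^{-3}\zeta$ below is at most $\delta/2$. Note that $J\leq\varepsilon^{-C}$ and $\Psi(\ell/J)=\Phi_J\Phi_\ell^{-1}$.

**Lemma 4.**

(a) Suppose that $\widetilde\Psi_1,\dots,\widetilde\Psi_J$ have singular values in $[e^{-2L},e^{2L}]$ and satisfy $\|\widetilde\Psi_\ell-\Psi(\ell/J)\|_F\leq C\zeta\sqrt n$. For $q\in\mathcal K$, put
$$\widetilde W=\frac1J\sum_\ell\widetilde\Psi_\ell\operatorname{diag}(q)\widetilde\Psi_\ell^\top,\qquad\widetilde\Gamma=\frac1J\sum_\ell\widetilde\Psi_\ell^\top\widetilde W^{-s}\widetilde\Psi_\ell.$$
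Then $\|\widetilde\Gamma-\Gamma(q)\|_F\leq CQ\eta^{-3}\zeta\sqrt n$.

(b) Given matrices $X_\ell$ with $\|X_\ell-\Phi_\ell\|_F\leq\zeta\sqrt n$ for all $\ell$, an $\varepsilon$-optimal allocation can be computed without further data.

*Proof.* (a) The bound on $\widetilde\Psi_\ell-\Psi(\tau)$ extends to $\tau\in[(\ell-1)/J,\ell/J]$ by the Lipschitz property. Thus $\|\widetilde W-W(q)\|_F\leq CQ\zeta\sqrt n$. Both matrices have inverses of norm at most $C/\eta$, so
$$\|\widetilde W^{-s}-W(q)^{-s}\|_F\leq CQ\eta^{-s-1}\zeta\sqrt n.$$
Now replace the three factors in (3) one at a time.

(b) Clip the singular values of $X_\ell$ to $[e^{-L},e^L]$. This gives a nearest matrix with that property, so it at most doubles the error. Then (a) applies to $\widetilde\Psi_\ell=X_JX_\ell^{-1}$, and the diagonal of $\widetilde\Gamma$ satisfies (6). Algorithm 1 is now deterministic, so it succeeds by Lemma 3. ∎

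### B. Data-driven computation for general networks

Under Assumption 1, a *batch* of $b$ trajectories gives the unbiased estimates
$$\widehat\Phi_\ell=\frac1b\sum_{j=1}^by_\ell^{(j)}x^{(j)}(0)^\top\qquad(\ell=1,\dots,J).\tag{7}$$
The variance of a product of two centered, jointly Gaussian variables is at most twice the product of their variances. Hence
$$\operatorname{Var}(u^\top\widehat\Phi_\ell v)\leq C/b\qquad(\|u\|=\|v\|=1).\tag{8}$$

For $b\ll n$, the matrix $\widehat\Phi_\ell$ has low rank and is far from $\Phi_\ell$. Nevertheless, the entries of a product of a few independent copies remain accurate. To quantify this, for a random $n\times n$ matrix $X$ define
$$V(X)=\sup_{\|u\|=\|v\|=1}\operatorname{Var}(u^\top Xv),\qquad\nu(X)=\sqrt{\|\mathbb EX\|^2+nV(X)}.$$

**Lemma 5.** The function $\nu$ is a norm, $\nu(X^\top)=\nu(X)$, and $\nu(XY)\leq\nu(X)\nu(Y)$ for independent $X$ and $Y$.

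*Proof.* The first two claims hold because $\|\mathbb EX\|$ and $\sqrt{V(X)}$ are transpose-invariant seminorms.

Write $X=\mathbb EX+X'$ and $Y=\mathbb EY+Y'$. For unit vectors $u$ and $v$, the variables $u^\top(\mathbb EX)Y'v$, $u^\top X'(\mathbb EY)v$, and $u^\top X'Y'v$ are centered and uncorrelated. Conditioning on $Y$ bounds the variance of the last one by $V(X)\,\mathbb E\|Y'v\|^2\leq nV(X)V(Y)$. Thus
$$V(XY)\leq\|\mathbb EX\|^2V(Y)+V(X)\|\mathbb EY\|^2+nV(X)V(Y).$$
Multiply by $n$ and add $\|\mathbb E(XY)\|^2\leq\|\mathbb EX\|^2\|\mathbb EY\|^2$. ∎

We replace the inverses in (3) by the standard Chebyshev approximation.

**Lemma 6.** Let $0<2a_0\leq a_1$, $a_1\geq1$, and $k\geq1$. There is a polynomial $\pi(x)=\sum_{j<k}\pi_jx^j$ with
$$\max_{a_0\leq x\leq a_1}|1-x\pi(x)|\leq2e^{-2k\sqrt{a_0/a_1}},\qquad\sum_j|\pi_j|a_1^j\leq15^k.$$

*Proof.* Let $T_k$ be the Chebyshev polynomial and $z(x)=(a_1+a_0-2x)/(a_1-a_0)$. Define $\pi$ by $1-x\pi(x)=T_k(z(x))/T_k(z(0))$. With $u=\sqrt{a_0/a_1}$, the first bound follows from
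$$T_k(z(0))\geq\frac12\Big(\frac{1+u}{1-u}\Big)^k\geq\frac12e^{2ku}.$$
The weighted coefficient sum in the statement is submultiplicative and is at most $7$ for $z$. By the recurrence $T_{k+1}=2zT_k-T_{k-1}$, it is at most $15^k$ for $T_k\circ z$. The second bound follows because $T_k(z(0))\geq1$ and $a_1\geq1$. ∎

**Theorem 2.** Under Assumption 1, for every $n$, an $\varepsilon$-optimal allocation can be computed with probability at least $7/8$ from
$$N\leq\varepsilon^{-C}n^{1-1/D}$$
trajectories, each sampled at most $\varepsilon^{-C}$ times, where
$$D\leq\begin{cases}C\varepsilon^{-s/2}\log^{5/2}(1/\varepsilon)&\text{on }\mathcal A_n(L,m),\\ C\varepsilon^{-3s/4}\log^2(1/\varepsilon)&\text{on }\mathcal B_n(L).\end{cases}$$
The running time is polynomial in $n$ and $1/\varepsilon$.

*Proof.* Fix $q\in\mathcal K$.

*Step 1: a polynomial approximation of $\Gamma(q)$.* Apply Lemma 6 on $[e^{-2L},e^{2L}]$ with $k_1=\lceil C\log(1/\varepsilon)\rceil$ to get $\pi^{(1)}$ with error at most $\zeta$. Set
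$$\widetilde\Psi_\ell=\Phi_J\,\pi^{(1)}(\Phi_\ell^\top\Phi_\ell)\,\Phi_\ell^\top .$$
Then $\|\widetilde\Psi_\ell-\Phi_J\Phi_\ell^{-1}\|\leq e^{2L}\zeta$, so Lemma 4(a) applies.

The spectrum of $\widetilde W$ lies in $[e^{-4L}\eta,e^{4L}Q]$. Apply Lemma 6 on this interval with $k_2=\lceil C\sqrt{Q/\eta}\,\log(1/\varepsilon)\rceil$ to get $\pi^{(2)}$ with error at most $\zeta$. Set
$$\Gamma'=\frac1J\sum_\ell\widetilde\Psi_\ell^\top\,\pi^{(2)}(\widetilde W)^s\,\widetilde\Psi_\ell .$$
We have $\|\Gamma'-\widetilde\Gamma\|\leq C\eta^{-2}\zeta$, and therefore
$$\|\Gamma'-\Gamma(q)\|_F\leq\delta\sqrt n/2.\tag{9}$$

*Step 2: an unbiased estimator of $\Gamma'$.* By (8), there is $\theta=C\sqrt{1+n/b}\geq15$ with $\nu(\widehat\Phi_\ell)\leq\theta$. Say that a matrix *has cost* $d$ if it has an unbiased estimator, computed from at most $d$ batches, with $\nu\leq\theta^d$. Lemma 5 yields four rules.

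- The matrices $\Phi_\ell$ and $\Phi_\ell^\top$ have cost $1$, and known matrices of norm at most $1$ have cost $0$.
- Costs add under products, because we can use disjoint batches for the factors.
- An average of matrices of cost $d$ has cost $d$, because we can use the same batches for all terms.
- If $X/a_1$ has cost $d$ and $\pi$ is as in Lemma 6, then $\pi(X)$ has cost $k(d+1)$. Indeed, its estimator has $\nu\leq15^k\theta^{kd}$.

Consequently, $\widetilde\Psi_\ell$ has cost $5k_1$, the matrix $\widetilde W/(e^{4L}Q)$ has cost $10k_1$, and $\pi^{(2)}(\widetilde W)$ has cost $11k_1k_2$. Hence $\Gamma'$ has cost $D:=32k_1k_2$. By (5), this $D$ satisfies the stated bounds.

*Step 3: the batch size.* Let $\widehat g$ be the diagonal of the estimator of $\Gamma'$. Each entry has variance at most $\theta^{2D}/n$. By (9),
$$\frac1n\mathbb E\|\widehat g-g(q)\|^2\leq\frac{\delta^2}4+\frac{\theta^{2D}}n .$$
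Since $D\geq c\log(1/\varepsilon)$ and $\delta\geq\varepsilon^C$, we have $(\delta^2/2)^{1/D}\geq c$. Thus there is a constant $c_2>0$ such that the right-hand side is at most $\delta^2$ whenever $1+n/b\leq c_2n^{1/D}$.

If $c_2n^{1/D}\geq2$, take $b=\lceil2n^{1-1/D}/c_2\rceil$ and use fresh batches at each iteration of Algorithm 1. Then (6) holds, and Lemma 3 applies with $N=KDb$.

Otherwise, $n\leq(2/c_2)n^{1-1/D}$. In this case, take one batch of size $\lceil CJn/\zeta^2\rceil$. By (8), $\mathbb E\sum_\ell\|\widehat\Phi_\ell-\Phi_\ell\|_F^2\leq\zeta^2n/8$, so Lemma 4(b) applies with probability at least $7/8$.

Both cases take $\varepsilon^{-C}$ operations on matrices of polynomial size. ∎

### C. Networks with nonnegative edge weights

The networks in the experiments of [6] have nonnegative weights apart from self-loops. For such networks the transition matrix is approximately sparse even if $A(t)$ is dense, and entrywise thresholding [17] applies.

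**Theorem 3.** Let $n\geq2$, and suppose that $A\in\mathcal B_n(L)$ has nonnegative off-diagonal entries at all times. Under Assumption 1, $\varepsilon^{-C}\log n$ trajectories suffice to compute an $\varepsilon$-optimal allocation with probability at least $7/8$.

*Proof.* The matrix $\Phi_\ell$ is entrywise nonnegative, and its entries sum to $\mathbf 1^\top\Phi_\ell\mathbf 1\leq e^Ln$. Put $\lambda=e^{-L}\zeta^2/3$.

Each entry of $\widehat\Phi_\ell-\Phi_\ell$ is an average of $b$ independent centered variables with subexponential norm at most $C$. By Bernstein's inequality [18], its absolute value exceeds $\lambda$ with probability at most $2e^{-cb\lambda^2}$. For $b=\lceil C\lambda^{-2}\log(16Jn^2)\rceil$, all $Jn^2$ errors are therefore at most $\lambda$ with probability at least $7/8$.

On this event, set to zero the entries of $\widehat\Phi_\ell$ of absolute value at most $2\lambda$, and call the result $X_\ell$. A retained entry has true value above $\lambda$ and error at most $\lambda$. A removed entry has error equal to its true value, which is at most $3\lambda$. In both cases, the squared error is at most $3\lambda(\Phi_\ell)_{ij}$. Hence $\|X_\ell-\Phi_\ell\|_F^2\leq\zeta^2n$, and Lemma 4(b) applies. ∎

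### D. Undirected networks

For undirected LTI networks the VCS is uniform [2], whereas [6] found nonuniform scores for undirected temporal networks. In the latter case $\Psi$ need not be symmetric. Its transpose can nevertheless be obtained by traversing short time steps in reverse order.

**Theorem 4.** Suppose that $A\in\mathcal B_n(L)$ and $A(t)=A(t)^\top$ for all $t$. Under Assumption 2, $\varepsilon^{-C}$ trajectories suffice, for every $n$, to compute an $\varepsilon$-optimal allocation with probability at least $7/8$.

*Proof.* Call a matrix *accessible* if its product with any given vector can be computed from $\varepsilon^{-C}$ trajectories. One trajectory gives a product with $\Phi(t,0)$. Sums and products of $\varepsilon^{-C}$ accessible matrices are accessible, and we use this fact a bounded number of times.

*Step 1: inverses.* Let $k_0=\lceil9L\rceil$ and $\tau_a=a/k_0$, so that $\|\Phi(t,\tau_a)-I\|\leq1/8$ for $t\in[\tau_a,\tau_{a+1}]$. Define the Newton–Schulz iterates
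$$Y_0=I,\qquad Y_{a+1}=Y_a\big(2I-\Phi(\tau_{a+1},0)Y_a\big).$$
A product with $Y_a$ takes fewer than $2^{k_0}$ trajectories.

Suppose that $\|I-\Phi(\tau_a,0)Y_a\|\leq1/8$. For $t\in[\tau_a,\tau_{a+1}]$, the matrix $E_t=I-\Phi(t,0)Y_a$ then has norm at most $1/8+9/64<1/3$. Since $I-\Phi(\tau_{a+1},0)Y_{a+1}=E_{\tau_{a+1}}^2$, the supposition holds for all $a$ by induction. Finally,
$$Y_a\sum_{j<k}E_t^j=\Phi(t,0)^{-1}(I-E_t^k).$$
Thus $\Phi(t,0)^{-1}$ is within $J^{-2}$ of an accessible matrix.

*Step 2: transposes.* The one-step matrix $S_\ell=\Phi_\ell\Phi_{\ell-1}^{-1}$ is within $CJ^{-2}$ of the symmetric matrix $I+\int_{(\ell-1)/J}^{\ell/J}A(t)dt$. By Step 1, some accessible $\widetilde S_\ell$ is within $CJ^{-2}$ of both $S_\ell$ and $S_\ell^\top$. All these matrices have norm at most $1+C/J$. By telescoping,
$$P_\ell=\widetilde S_J\cdots\widetilde S_{\ell+1}\quad\text{and}\quad P_\ell'=\widetilde S_{\ell+1}\cdots\widetilde S_J$$
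are within $C\zeta$ of $\Psi(\ell/J)$ and $\Psi(\ell/J)^\top$, respectively.

*Step 3: the gradient.* For $q\in\mathcal K$, the accessible matrix $X=J^{-1}\sum_\ell P_\ell\operatorname{diag}(q)P_\ell'$ is within $CQ\zeta$ of $W(q)$. By (2) and the choice of $\zeta$,
$$\|I-X/(e^{2L}Q)\|\leq1-c\eta/Q.$$
A truncated Neumann series therefore gives an accessible $Y$ with $\|Y-W(q)^{-1}\|\leq CQ\eta^{-2}\zeta$. Hence $\Gamma'=J^{-1}\sum_\ell P_\ell'Y^sP_\ell$ is accessible and satisfies $\|\Gamma'-\Gamma(q)\|\leq\delta/2$.

As in [19], let $\widehat g_i$ be the average of $z_i(\Gamma'z)_i$ over $b$ independent random sign vectors $z$. Its mean is $\Gamma'_{ii}$, and its variance is $b^{-1}\sum_{j\neq i}(\Gamma'_{ij})^2\leq(\bar g+1)^2/b$. Thus (6) holds with $b\leq\varepsilon^{-C}$, and Lemma 3 applies. ∎

## V. Lower bound on the number of trajectories

We construct two random networks with upstream and downstream layers. In one, the downstream nodes must receive part of the budget. In the other, giving them that much is wasteful. Few trajectories cannot tell the two apart.

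### A. Indistinguishable matrices

Consider a procedure that makes $N\leq d$ adaptive queries $v\mapsto Mv$ to a $d\times d$ matrix. By conditioning on its randomness, we may assume that it is deterministic. By orthogonalizing and adding queries if necessary, we may assume that it makes exactly $N$ orthonormal queries. The next reduction is standard; see, e.g., [20].

**Lemma 7.** Suppose that $MU$ has the same law as $M$ for every orthogonal $U$. There is an orthogonal matrix $V$, determined by the responses, whose first $N$ columns are the queries and for which $MV$ has the same law as $M$.

*Proof.* Start with $V_0=I$, and suppose that $V_j$ has the stated properties for the first $j$ queries. The first $j$ columns of $MV_j$ are the responses so far. They determine $V_j$ and the next query $v_{j+1}$.

As a function of these columns, choose an orthogonal $U_j$ that fixes $e_1,\dots,e_j$ and maps $e_{j+1}$ to $V_j^\top v_{j+1}$. Given its first $j$ columns, the law of $MV_j$ is invariant under right multiplication by such a matrix. Hence $V_{j+1}=V_jU_j$ has the required properties. ∎

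**Lemma 8.** Fix an integer $k\geq4$ and $\sigma\in(0,1]$, and let $\alpha=1/(32k^2)$. There are random $d\times d$ matrices $M_0$ and $M_1$ with the following properties as $d\to\infty$.

(a) With probability tending to one, $\|M_0\|\leq4$ and $M_0M_0^\top$ has at least $d/2$ eigenvalues at most $6\sigma$.

(b) With probability tending to one, $\|M_1\|\leq4$ and $M_1M_1^\top\succeq\alpha I$.

(c) For procedures making at most $d^{1-3/k}$ adaptive queries, the total variation distance between the output laws under $M_0$ and $M_1$ tends to zero, uniformly over procedures.

*Proof.* See Appendix C. ∎

### B. Two-layer networks

With $\alpha$ as in Lemma 8, set
$$c_0=10^{-8},\quad h=\lceil(198/c_0)^2/\alpha\rceil,\quad\rho=h^{-1/s},\quad\vartheta=c_0\rho,\quad\sigma=\vartheta/h.$$
Let $n$ be so large that $d=\lfloor n/(2h+1)\rfloor\geq2h$; then $n\leq3hd$. Split the nodes into upstream sets $\mathsf U,\mathsf V$ and a downstream set $\mathsf T$, with $|\mathsf U|=|\mathsf T|=hd$ and $d\leq|\mathsf V|\leq2d$.

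Let $E=I_d\otimes h^{-1/2}\mathbf 1_h$ and $\Pi=I-EE^\top$. Then $E^\top E=I$, and every diagonal entry of $EE^\top$ is $1/h$. Given a $d\times d$ matrix $M$ with $\|M\|\leq4$, append zero columns so that it has $|\mathsf V|$ columns. Consider the LTI system
$$\dot x_{\mathsf U}=0,\qquad\dot x_{\mathsf V}=0,\qquad\dot x_{\mathsf T}=6\Pi x_{\mathsf U}+EMx_{\mathsf V}.\tag{10}$$
Its matrix satisfies $A^2=0$ and $\|A\|=6$. A whole trajectory can be reconstructed from the initial state and the single product $Mx_{\mathsf V}(0)$.

Since $e^{\tau A}=(I+A/2)(I+(\tau-1/2)A)$, we have
$$W(q)=(I+A/2)\Big(\operatorname{diag}(q)+\tfrac1{12}A\operatorname{diag}(q)A^\top\Big)(I+A/2)^\top.$$
As $(I+A/2)^{-1}=I-A/2$ has norm at most $4$, this gives $W(\mathbf 1)\succeq I/16$. The middle factor is block diagonal, with downstream block
$$\Sigma=\operatorname{diag}(q_{\mathsf T})+3\Pi\operatorname{diag}(q_{\mathsf U})\Pi+\tfrac1{12}EM\operatorname{diag}(q_{\mathsf V})M^\top E^\top.$$
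It follows that
$$f_1(q)=-\sum_{i\notin\mathsf T}\log q_i-\log\det\Sigma,\tag{11}$$
$$f_2(q)=\sum_{i\notin\mathsf T}\frac1{q_i}+\operatorname{tr}\Big(\Sigma^{-1}\big[10\Pi+E(I+\tfrac14MM^\top)E^\top\big]\Big).\tag{12}$$

**Lemma 9.** For the system (10) and $p\in\Delta$, the following hold.

(a) If $MM^\top$ has at least $d/2$ eigenvalues at most $6\sigma$ and $p(\mathsf T)\leq\vartheta$, then $\mathcal L_s(p)\geq\vartheta$.

(b) If $MM^\top\succeq\alpha I$, then $\mathcal L_s(p)\geq\frac12\big(p(\mathsf T)-\vartheta/4\big)$.

*Proof.* Let $q=np$. We may assume that $W(q)$ is nonsingular.

(a) Let $Y$ have $r=\lceil d/2\rceil\geq n/(6h)$ orthonormal columns with $\|Y^\top M\|^2\leq6\sigma$. The compression of the downstream block of $W(q)$ to the columns of $EY$ is
$$Y^\top E^\top\operatorname{diag}(q_{\mathsf T})EY+\tfrac13Y^\top M\operatorname{diag}(q_{\mathsf V})M^\top Y.$$
Its trace is at most $q(\mathsf T)/h+2\sigma n\leq3n\vartheta/h$. By interlacing, the $r$ smallest eigenvalues of $W(q)$ have mean at most $18\vartheta$.

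We have $W(q+\rho\mathbf 1)\succeq W(q)+\rho I/16$. For $s=1$, Jensen's inequality applied to these $r$ eigenvalues gives
$$F_1(q)-F_1(q+\rho\mathbf 1)\geq\frac rn\log\Big(1+\frac{\rho}{288\vartheta}\Big)\geq\frac\rho6\log\Big(1+\frac1{288c_0}\Big)\geq2\rho.$$
For $s=2$, it gives
$$f_2(q)-f_2(q+\rho\mathbf 1)\geq r\Big(\frac1{18\vartheta}-\frac{16}\rho\Big)\geq\frac{n\rho}6\Big(\frac1{18c_0}-16\Big).$$
Here we may assume that $\mathcal L_2(p)\leq1$, so that $f_2(q)\leq ef_2(\mathbf 1)\leq16en$. Dividing by $f_2(q)$ then yields $F_2(q)-F_2(q+\rho\mathbf 1)\geq2\rho$.

In both cases, comparison with $(q+\rho\mathbf 1)/(1+\rho)\in n\Delta$ shows that $\mathcal L_s(p)\geq2\rho-\log(1+\rho)\geq\vartheta$.

(b) First let $s=1$, and let $q^\circ$ minimize $f_1$ on the face $q_{\mathsf T}=0$ of $n\Delta$. The minimum is finite, and all upstream coordinates of $q^\circ$ are positive by (11). Therefore $g_i(q^\circ)$ is the same for all $i\notin\mathsf T$, and it equals $1$ because $\sum_iq_i^\circ g_i(q^\circ)=n$.

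Equation (11) also gives $g_i(q^\circ)\geq1/q_i^\circ$ for $i\notin\mathsf T$. Hence $q_i^\circ\geq1$ there, and $\Sigma\succeq3\Pi+(\alpha/12)EE^\top$ at $q^\circ$. For $j\in\mathsf T$, it follows that
$$g_j(q^\circ)=(\Sigma^{-1})_{jj}\leq\frac13+\frac{12}{\alpha h}\leq\frac12.$$
By convexity, $f_1(q)-f_1(q^\circ)\geq\langle g(q^\circ),q^\circ-q\rangle\geq q(\mathsf T)/2$, which proves the claim.

Now let $s=2$. We have $\operatorname{tr}\Pi=(1-1/h)hd$ and $\operatorname{tr}(\Pi\Sigma)=(1-1/h)(q(\mathsf T)+3q(\mathsf U))$. By (12) and the Cauchy–Schwarz inequality,
$$f_2(q)\geq\frac{(hd)^2}{q(\mathsf U)}+\frac{10(\operatorname{tr}\Pi)^2}{\operatorname{tr}(\Pi\Sigma)}\geq\frac{13(hd)^2}{3n}\cdot\frac{1-1/h}{1-2p(\mathsf T)/3}.$$

Put $\xi=1/(h\sqrt\alpha)\leq1/2$. Let $q'$ spread the mass $(1-\xi)n$ uniformly on $\mathsf U$ and the mass $\xi n$ uniformly on $\mathsf V$. Since $I+MM^\top/4\preceq5I$, (12) gives
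$$f_2(q')\leq\frac{13(hd)^2}{3(1-\xi)n}+\Big(2d+\frac{60d}\alpha\Big)\frac{2d}{\xi n}\leq\frac{13(hd)^2}{3n}(1+31\xi).$$
Taking logarithms and using $-\log(1-1/h)\leq2\xi$, we obtain $\mathcal L_2(p)\geq\frac23p(\mathsf T)-33\xi$. The choice of $h$ gives $33\xi\leq\vartheta/6$. Thus $\mathcal L_2(p)\geq\frac23(p(\mathsf T)-\vartheta/4)$, and the claim follows because $\mathcal L_2\geq0$. ∎

**Theorem 5.** There are absolute constants $C,\varepsilon_0>0$ such that the following holds for $\varepsilon\leq\varepsilon_0$ and $n\geq n_0(\varepsilon)$. Under Assumption 2, any procedure that returns an $\varepsilon$-optimal allocation with probability at least $3/4$ for every LTI system with $\|A\|\leq6$ uses at least $n^{1-C\varepsilon^{s/2}}$ trajectories.

*Proof.* Since $h=O(k^2)$, the threshold $\vartheta$ is at least an absolute constant times $k^{-2/s}$. For small $\varepsilon$, we can therefore choose $k\geq4$ of order $\varepsilon^{-s/2}$ with $\varepsilon<3\vartheta/8$.

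Run the procedure on (10) with $M=M_0$ or $M=M_1$. By Lemmas 8(a), 8(b), and 9, the event $\widehat p(\mathsf T)>\vartheta$ has probability at least $3/4-o(1)$ under $M_0$ and at most $1/4+o(1)$ under $M_1$.

Each trajectory can be simulated with one query to $M$. By Lemma 8(c), the procedure uses more than $d^{1-3/k}$ trajectories when $n$ is large. As $h$ is fixed, this exceeds $n^{1-4/k}$ for large $n$. ∎

*Proof of Corollary 1.* If statement 2 holds, then for each fixed $\varepsilon$ the bound in Theorem 2 is eventually below $N(n)$. Let $\varepsilon$ tend to zero slowly enough, and apply Proposition 2.

Conversely, suppose that $N(n)\leq n^{1-4/k}$ along a subsequence, for some $k\geq4$. For (10), we have $R=I+\frac13A\circ A$ and $R^{-1}=I-\frac13A\circ A$, where $\circ$ is the entrywise product. Hence $\|R^{-1}\|_1\leq1+\|A\|^2/3=13$.

By Lemma 9, $p^*(\mathsf T)>\vartheta$ in case (a) and $p^*(\mathsf T)\leq\vartheta/4$ in case (b). An estimate with $\ell^1$ error at most $\vartheta/4$ would distinguish the two cases, contradicting Lemma 8(c). ∎

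## VI. Concluding remarks

### A. Summary

Under a fixed norm bound, controllability scores can be learned from too few trajectories to estimate the Gramians that define them. Table I collects the worst-case bounds.

**Table I. Number of trajectories for fixed $L\geq6$ and $m$, small fixed $\varepsilon$, and large $n$**

| Target | Systems | Experiments | Trajectories |
|---|---|---|---|
| Gramians, relative error below $3/8$ | LTI | adaptive, exact | $\Omega(n)$ |
| VCS, loss $\varepsilon$ | $\mathcal A_n(L,m)$ | either kind | $n^{1-\widetilde\Theta(\sqrt\varepsilon)}$ |
| AECS, loss $\varepsilon$ | $\mathcal A_n(L,m)$ | either kind | $n^{1-\widetilde\Theta(\varepsilon)}$ |
| Either score, loss $\varepsilon$ | $\mathcal B_n(L)$, nonnegative edges | random, noisy | $O(\log n)$ |
| Either score, loss $\varepsilon$ | $\mathcal B_n(L)$, undirected | adaptive, exact | $O(1)$ |

### B. Limitations and open questions

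Theorem 1 leaves a factor $\log^{5/2}(1/\varepsilon)$ in the exponent. On the larger class $\mathcal B_n(L)$, the power of $\varepsilon$ is only known to lie between $s/2$ and $3s/4$. The lower bound concerns free trajectories in the worst case and does not cover experiments with applied inputs. Proposition 2 bounds the total error over the nodes, not the relative error at each node.

### C. Application to real data

The factors $\varepsilon^{-C}$ are large and grow rapidly with $L$. We have performed no numerical experiments and make no claim of savings for networks of moderate size. Practical versions of Theorems 3 and 4, including a noise-tolerant version of the latter, remain to be developed.

## Appendix A. Proof of Proposition 1

Split the state into halves $x',x''$, and consider $\dot x'=0$, $\dot x''=Mx'$, where $M$ is a Haar-distributed orthogonal matrix of order $n/2$. A trajectory amounts to one query to $M$.

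Let $P$ be the orthogonal projection onto the complement of the queries. By Lemma 7, $M$ and $M(I-2P)$ have the same conditional law given the responses. Since $\operatorname{tr}P\geq n/4$, some index $i$, determined by the responses, satisfies $\|Pe_i\|^2\geq1/2$.

For this $i$, with $w=Ae_i$,
$$W_i=e_ie_i^\top+\tfrac12(e_iw^\top+we_i^\top)+\tfrac13ww^\top,\qquad\|W_i\|_F\leq\operatorname{tr}W_i=\tfrac43.$$
Replacing $M$ by $M(I-2P)$ changes the off-diagonal blocks by $\sqrt2\|Pe_i\|\geq1$ in Frobenius norm. Thus $\widehat W_i$ has relative error at least $3/8$ for one of the two matrices. This error therefore occurs with probability at least $1/2$ on average over $M$, and hence for some fixed $M$. ∎

## Appendix B. Proof of Proposition 2

Let $q=np$, $q^*=np^*$, $\bar q=(q+q^*)/2$, and $W=W(\bar q)$. By convexity, $\bar q$ is $\varepsilon$-optimal. Define a symmetric matrix $H$, with $\|H\|<1$, by
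$$W(q)=W^{1/2}(I+H)W^{1/2},\qquad W(q^*)=W^{1/2}(I-H)W^{1/2},$$
and put $|H|=(H^2)^{1/2}$.

*Step 1: $H$ is small on average.* We have $f_s(\bar q)\geq f_s(q^*)$ and, for $s=2$, $f_2(q^*)\leq f_2(\mathbf 1)\leq Cn$. Hence
$$\tfrac12\big(f_s(q)+f_s(q^*)\big)-f_s(\bar q)\leq C\varepsilon n.$$
The left-hand side equals $-\frac12\log\det(I-H^2)$ for $s=1$ and $\operatorname{tr}\big(W^{-1}[(I-H^2)^{-1}-I]\big)$ for $s=2$. In both cases it is at least $\frac12\operatorname{tr}(W^{1-s}H^2)$. By the Cauchy–Schwarz inequality and (2),
$$\operatorname{tr}|H|\leq\sqrt{\operatorname{tr}(W^{1-s}H^2)\operatorname{tr}W^{s-1}}\leq C\sqrt\varepsilon\,n.\tag{13}$$

*Step 2: large coordinates carry little mass.* Let $u=\varepsilon^{1/12}$ and $S=\{i\mid\bar q_i>u^{-5}\}$, so that $|S|\leq u^5n$. Apply Lemma 1 with $r=\lceil u^{-2}\rceil$, and put $W'=\sum_{i\in S}\bar q_iW_i'$ and $W''=\sum_{i\in S}\bar q_iW_i''$. Then
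$$\operatorname{rank}W'\leq2u^3n,\qquad\operatorname{tr}W'\leq Cn,\qquad\operatorname{tr}W''\leq Cu^4n.$$
Obtain $q'$ from $\bar q$ by setting the coordinates in $S$ to zero and then adding $u\mathbf 1$. The matrix $X=W(q')$ satisfies $\|X^{-1}\|\leq C/u$ and $W\preceq X+W'+W''$.

We bound how much the objective decreases when $W'$ and then $W''$ are added to $X$.

- For $s=1$, the inequality $\log(1+x)\leq\sqrt x$ bounds the first decrease by $\sqrt{\operatorname{rank}W'\cdot\operatorname{tr}(X^{-1}W')}\leq Cun$.
- For $s=2$, the first decrease is at most $\operatorname{rank}W'\cdot\|X^{-1}\|\leq Cun$.
- By convexity, the second decrease is at most $\|X^{-1}\|^s\operatorname{tr}W''\leq Cun$.

Thus (4) gives $F_s(q')\leq F_s(q^*)+\varepsilon+Cu$. On the other hand, $q'$ has total mass $n(1+u-\bar q(S)/n)$. Rescaling it into $n\Delta$ gives $F_s(q^*)\leq F_s(q')+u-\bar q(S)/n$. Hence $\bar q(S)\leq Cun$.

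*Step 3: conclusion.* The vector $R(q-q^*)$ is the diagonal of $W(q)-W(q^*)=2W^{1/2}HW^{1/2}$. Since $-|H|\preceq H\preceq|H|$, Step 2 and (13) give
$$\|R(q-q^*)\|_1\leq2\operatorname{tr}(W|H|)\leq Cu^{-5}\operatorname{tr}|H|+C\bar q(S)\leq Cun.$$
Divide by $n$. ∎

## Appendix C. Proof of Lemma 8

*Step 1: two scalar laws.* Let $a=2\alpha=1/(16k^2)$. For polynomials $\pi$ of degree at most $k$, Markov's inequality states that $\max_{[0,1]}|\pi'|\leq2k^2\max_{[0,1]}|\pi|$. Hence $|\pi(a)-\pi(0)|\leq\frac18\max_{[0,1]}|\pi|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi=\chi^+-\chi^-$ on $[0,1]$, of total variation at most $1/8$, such that $\int\pi\,d\chi=\pi(a)-\pi(0)$ for these polynomials. Taking $\pi=1$ shows that $\chi^+$ and $\chi^-$ have a common mass $w\leq1/16$. The probability measures
$$\mu_0=\frac{\delta_0+\chi^+}{1+w},\qquad\mu_1=\frac{\delta_a+\chi^-}{1+w}$$
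have the same first $k$ moments. Moreover, $\mu_0(\{0\})\geq16/17$ and $\mu_1(\{a\})\geq16/17$.

*Step 2: the matrices.* For $\iota\in\{0,1\}$, take the following independent objects:

- scalars $\beta_1,\dots,\beta_{4d}$ with law $\mu_\iota$;
- standard Gaussian vectors $z_1,\dots,z_{4d}\in\mathbb R^d$;
- a symmetric $d\times d$ matrix $Z$ with density proportional to $e^{-\|Z\|_F^2/4}$;
- a Haar-distributed orthogonal matrix $O$.

Define
$$G=\frac1d\sum_{j=1}^{4d}\beta_jz_jz_j^\top+\sigma\Big(3I+\frac Z{\sqrt d}\Big),\qquad M_\iota=O\,G_+^{1/2},$$
where $G_+$ is the positive part of $G$.

We use two standard facts [21]. First, $\|Z\|\leq3\sqrt d$ with probability tending to one. Second, for $d'\geq d$, the singular values of a standard Gaussian $d\times d'$ matrix lie within $\sqrt d+u$ of $\sqrt{d'}$ with probability at least $1-2e^{-u^2/2}$.

Take $u=\sqrt d/100$. With probability tending to one, the second term of $G$ lies between $0$ and $6\sigma I$, and the first has norm at most $10$. Then $G_+=G$ and $\|M_\iota\|\leq4$.

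Under $\mu_0$, at most $d/2$ of the $\beta_j$ are nonzero with probability tending to one. The first term then has rank at most $d/2$, which proves (a). Under $\mu_1$, at least $3d$ of them equal $a$ with probability tending to one. The second fact then gives $G\succeq a(\sqrt3-1.01)^2I\succeq\alpha I$, which proves (b).

*Step 3: reduction to a principal submatrix.* Let $N=\lfloor d^{1-3/k}\rfloor$. The law of $M_\iota$ is invariant under left and right orthogonal multiplication. By Lemma 7, the responses are distributed as its first $N$ columns. By left invariance, the conditional law of these columns given their Gram matrix does not depend on $\iota$.

With probability tending to one, this Gram matrix is the leading $N\times N$ block of $G$. It therefore suffices to show that the two laws of this block have total variation distance $o(1)$.

*Step 4: changing one coefficient at a time.* We change the laws of $\beta_1,\dots,\beta_{4d}$ from $\mu_0$ to $\mu_1$ in turn. For the $j$th change, condition on the other rank-one terms and on the squared length $r$ of the first $N$ coordinates of $z_j$. A Chernoff bound gives $\mathbb P(r>2N)\leq e^{-N/8}$, so suppose that $r\leq2N$.

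After a translation and a rescaling, the block becomes
$$Z_N+\beta_j\lambda vv^\top,\qquad\lambda=\frac r{\sigma\sqrt d},$$
where $Z_N$ is the leading block of $Z$ and $v$ is uniform on the unit sphere of $\mathbb R^N$. Let $\Lambda_\iota$ be its density relative to the law of $Z_N$ when $\beta_j$ has law $\mu_\iota$.

For deterministic shifts $\Theta$ and $\Theta'$, the product of the two Gaussian likelihood ratios has expectation $\exp(\operatorname{tr}(\Theta\Theta')/2)$. Let $v'$ be an independent copy of $v$. Expanding the exponential gives
$$\mathbb E(\Lambda_0-\Lambda_1)^2=\sum_{i\geq0}\frac{(\lambda^2/2)^i}{i!}\,\mathbb E(v^\top v')^{2i}\Big(\int\beta^i\,d(\mu_0-\mu_1)(\beta)\Big)^2.$$
The last factor vanishes for $i\leq k$ and is at most $1$ otherwise. Also, $\mathbb E(v^\top v')^{2i}\leq(2i-1)!!/N^i\leq2^ii!/N^i$.

Put $x=4N/(\sigma^2d)$, so that $\lambda^2/N\leq x=O(d^{-3/k})$. For large $d$, the sum is at most $\sum_{i>k}x^i\leq x^k$. By the Cauchy–Schwarz inequality, each change thus moves the law by at most $x^{k/2}+e^{-N/8}$ in total variation.

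The total over the $4d$ changes is $O(d^{-1/2})+4de^{-N/8}$, which tends to zero because $N\geq\lfloor d^{1/4}\rfloor$. This proves (c). ∎
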